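# THE JORDAN FORM AT MINIMAL SPECTRAL RADIUS: COMPLEX GAUSSIAN FAMILIES JUST SHORT OF POLE PLACEMENT

Claude

*Autonomous unpublished manuscript*

**Key words:** eigenvalue optimization, spectral radius, Jordan form, nilpotent cone, random matrices

**AMS 2020 Subject Classification:** Primary: 15A18, 60B20. Secondary: 90C26, 93B55, 60G55

**Abstract**

Fix $k\ge1$, and consider an affine family of $n\times n$ matrices with $n-k$ complex parameters and independent standard complex Gaussian coefficients. We find the limiting Jordan structure, as $n\to\infty$, of a global minimizer of the spectral radius. With probability tending to one, $k$ Jordan blocks account for all but at most $k-1$ of the eigenvalues. The relative sizes of these blocks converge to the Dirichlet$(2,\dots,2)$ law, and the arguments of their eigenvalues have an explicit limit law. In particular, with $n-1$ parameters the optimal matrix is typically similar to a single Jordan block. With probability tending to one, the optimal value is $(n!)^{-1/(k(k+1))}$ up to a factor polynomial in $n$.

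## 1 Introduction

The *spectral radius* $\rho(X)$ of a square matrix $X$ is the radius of the smallest disc about the origin containing its spectrum. It is the asymptotic growth rate of the iteration $w_{t+1}=Xw_t$, so a designer who can vary $X$ within an affine family will want to minimize it. We ask what the optimal matrix usually looks like.

Take the recurrence $w_{t+1}=w_t+xw_{t-1}$, with a delayed feedback gain $x$. Its matrix
$$\begin{pmatrix}0&1\\x&1\end{pmatrix}$$
has trace $1$, so its spectral radius is at least $1/2$. Equality holds only at $x=-1/4$, where the matrix is similar to a Jordan block.

Burke, Lewis and Overton [6] showed that such behaviour need not be an accident of the data. They gave an $(n-1)$-parameter complex family whose spectral abscissa is minimized at a single Jordan block, and proved that all nearby families have a local minimizer of the same kind. They pointed out that the spectral radius has a parallel theory, and that their local minimizers need not be global. Their motivation was experimental evidence that Jordan blocks are *common* at optimal matrices. Persistence, proved in greater generality in [7], does not establish this, since an open set of problems may have tiny measure.

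Global results are known for monic polynomials under affine constraints on the coefficients. With one constraint, some optimal complex polynomial has a single distinct root [4]. With $k$ constraints, some optimal polynomial has at most $k-1$ roots of less than maximal modulus [9]. But the characteristic polynomials of a general matrix family are far from forming an affine set. Large Jordan blocks also appear in nearest stable matrix problems [16].

We study the family
$$A_0+x_1A_1+\dots+x_{n-k}A_{n-k},\qquad x\in\mathbf C^{n-k},\tag{1.1}$$
where the $A_j$ are independent $n\times n$ standard complex Gaussian matrices, $k\ge1$ is fixed, and $n\to\infty$. With $n$ parameters every spectrum could be assigned [11], so $k$ is the shortfall from pole placement.

Our main result is Theorem 7.1. With probability tending to one, a global minimizer of $\rho$ on (1.1) has $k$ large Jordan blocks, whose eigenvalues have maximal modulus, and at most $k-1$ further eigenvalues. The block sizes divided by $n$, and the corresponding eigenvalues divided by the optimal value, converge in law to $(w,\zeta)$ with density proportional to
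$$\prod_{i<j}|\zeta_i-\zeta_j|^4\;\prod_{i=1}^k w_i\;\sum_{i=1}^k w_i\,\Big\|\prod_{j\ne i}(z-\zeta_j)\Big\|_2^2 .\tag{1.2}$$
Here $w$ lies in the unit simplex, each $\zeta_i$ lies on the unit circle, and $\|\cdot\|_2$ is the Euclidean norm of the coefficients of a polynomial in $z$. Integrating out $\zeta$ and using symmetry leaves a density proportional to $\prod w_i$, the Dirichlet$(2,\dots,2)$ law. For $k=1$, the structure exhibited in [6] thus occurs at the global minimizer of the spectral radius for nearly all families. We do not treat real families or growing $k$.

The proof embeds (1.1) as a random slice of an $n$-parameter family, which contains $n!$ nilpotent matrices. Two estimates on the nilpotent cone (Theorems 3.5 and 3.7) show that most of these matrices are well conditioned and that almost all pairs of them correspond to nearly orthogonal parameter vectors. The near misses between the slice and the nilpotent matrices then form a Poisson process. At each near miss the problem reduces to a moment problem on a disc, which we solve first.

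Several ideas are borrowed. The Poisson argument follows the pattern of the local random energy theorem for number partitioning [5]. Theorem 3.5 uses the Kirillov–Kostant symplectic form, and (3.8) is a Gaussian monotonicity formula of the kind in [13]. Fourth powers of Vandermonde determinants and Dirichlet$(2,\dots,2)$ weights are known to arise from uniformly random moments on an interval [3, 10].

Throughout, $m=n-k$, $N=n!$, and $n$ is large. *Standard Gaussian* means having independent entries with density $\pi^{-1}e^{-|z|^2}$. We write *w.h.p.* for "with probability tending to one", and $\mathrm{poly}$ for a bound $n^C$, where $C$ may depend on $k$ and on constants already fixed. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

## 2 The basic problem

For $z\in\mathbf C^n$ put $p_j(z)=\frac1n\sum_l z_l^j$ and $p=(p_1,\dots,p_n)$. We split a vector $y\in\mathbf C^n$ as $(u,v)$, where $u=(y_1,\dots,y_k)$ and $v=(y_{k+1},\dots,y_n)$, and write $p(z)=(u(z),v(z))$. The dilation $\delta_r$ multiplies the coordinate with index $j$ by $r^j$. The basic problem is to minimize $\max_l|z_l|$ subject to
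$$u(z)=c+e(v(z)),\tag{2.1}$$
where $c\in\mathbf C^k$ and the function $e$ is small.

For a closed disc $\Delta$, let $M(\Delta)$ be the compact convex set of *moment vectors* $(\int z^j\,d\mu)_{j=1}^k$ of probability measures $\mu$ on $\Delta$. For the unit disc we write $M$.

**Lemma 2.2 (Moment body)**

(a) *A probability measure on the closed unit disc has its moment vector in $\partial M$ if and only if it is supported on at most $k$ points of the unit circle. It is then determined by that vector.*

(b) *The function $R(u)=\inf\{r>0:u\in\delta_rM\}$ is continuous, $M=\{R\le1\}$, and $\partial M=\{R=1\}$.*

(c) *If $u$ is uniform in $M$, the measure with moment vector $\delta_{1/R(u)}u$ almost surely has $k$ atoms. In random order, their weights and positions have the law (1.2).*

**Proof** A supporting hyperplane of $M$ corresponds to a nonconstant polynomial $g$ of degree at most $k$ with $\operatorname{Re}g\ge0$ on the disc and $\int\operatorname{Re}g\,d\mu=0$. Such a function $\operatorname{Re}g$ has at most $k$ zeros in the disc, all on the circle, and the moments determine the weights at these zeros. Conversely, if $F(z)=\prod_{i=1}^k(z-\zeta_i)$ with $|\zeta_i|=1$, then $|F|^2$ agrees on the circle with such a function. This proves (a). Hence $\delta_rM\subset\operatorname{int}M$ for $0\le r<1$, which gives (b).

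Write $\zeta_i=e^{\mathrm i\theta_i}$. Outside a null set, the map $(r,w,\theta)\mapsto(r^j\sum_iw_i\zeta_i^j)_{j=1}^k$ covers $\mathbf C^k$ exactly $k!$ times. Let $\gamma(\theta)=(e^{\mathrm ij\theta})_{|j|\le k}$. Up to a constant and a power of $r$, the Jacobian is $\prod w_i$ times the modulus of
$$L(b)=\det\big(\gamma(\theta_1),\gamma'(\theta_1),\dots,\gamma(\theta_k),\gamma'(\theta_k),b\big)\quad\text{at}\quad b=\sum_iw_i\,(|j|\zeta_i^j)_{|j|\le k}.$$
By the confluent Vandermonde formula, $L(\gamma(\theta))=c\,|F(e^{\mathrm i\theta})|^2$, where $|c|=\prod_{i<j}|\zeta_i-\zeta_j|^4$. So $L((r^{|j|}\zeta_i^j)_j)$ is $c$ times the Poisson integral of $|F|^2$ at $r\zeta_i$. The derivative of this integral at $r=1$ is $-2\|F/(z-\zeta_i)\|_2^2$, and (c) follows. □

**Lemma 2.3 (Realization)** *Let $C$ be a compact subset of $\operatorname{int}M(\Delta)$. There is $\gamma>0$ such that, for large $n$, equation (2.1) has a solution in $\Delta^n$ whenever $c\in C$ and $e$ is continuous with $|e|\le\gamma$ on $v(\Delta^n)$.*

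**Proof** Let $c_0$ be the moment vector of the centre of $\Delta$. Write $c=\tau c_0+(1-\tau)c'$, with $c'\in M(\Delta)$ and $\tau\in(0,1)$ depending only on $C$. By Newton's identities, each $b$ in a small closed ball about $c_0$ is the moment vector of $k$ equally weighted points of $\Delta$. Take $\lfloor\tau n/k\rfloor$ copies of these points. By Carathéodory's theorem and rounding, we can fix the remaining entries of $z$ so that their moment vector is $c'+O(1/n)$. Then $p(z)$ is continuous in $b$, and $u(z)=c+\tau(b-c_0)+O(1/n)$. Brouwer's theorem gives a solution $b$. □

**Lemma 2.4 (Multiplicities)** *There is $\gamma>0$, depending only on $k$, with the following property. Suppose a point $z$ of the closed unit polydisc solves (2.1), and no point of the open polydisc does. Suppose $e$ is holomorphic near $v(z)$, with $|\partial e/\partial v_j|\le\gamma^j$ for $k<j\le n$. Then at most $k$ values on the unit circle are repeated in $z$. If $q$ entries of $z$ lie in the open disc, then $z$ takes at most $2k-1-q$ distinct values on the circle.*

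**Proof** We vary $z$ as follows. Replace each value $\zeta$ on the circle by $\zeta e^\alpha$. If $\zeta$ is repeated, replace two of its copies instead by $\zeta e^{\alpha\pm\mathrm i\sqrt\beta}$, with $\beta$ real. Replace an interior value $z_0$ of multiplicity $\mu$ by the roots of $(z-z_0)^\mu-\sum_{l=1}^\mu b_l(z-z_0)^{\mu-l}$. Each distinct value has its own parameters, and $p(z)$ is smooth in them.

Small parameters in the open convex cone defined by $\operatorname{Re}\alpha<0$ and $\beta>0$ give points of the open polydisc. So the derivative of $u-e(v)$ cannot map this cone onto $\mathbf C^k$: otherwise the implicit function theorem would give a curve of solutions entering the cone. The image therefore lies in a closed half-space. This yields a polynomial
$$g(z)=\sum_{j=1}^nc_jz^j,\qquad\sum_{j\le k}|c_j|^2=1,\qquad|c_j|\le\gamma^j\quad(j>k),$$
such that the derivative of $\operatorname{Re}\sum_lg(z_l)$ is nonpositive on the closed cone.

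Put $h(z)=zg'(z)$ and $\phi(\theta)=\operatorname{Im}h(e^{\mathrm i\theta})$. Varying $\alpha$ shows that $h$ is real and nonnegative at each value on the circle, so $\phi$ vanishes there. Varying $\beta$ shows that $\phi'\ge0$ at each repeated one. Varying $b_l$ shows that $g^{(l)}(z_0)=0$, so $h$ has at least $q+1$ zeros in the open disc.

As $\gamma\to0$, the function $h(z)-\overline{h(1/\bar z)}$ approaches, uniformly on $1/2\le|z|\le2$, a compact set of nonzero Laurent polynomials of degree at most $k$. By Hurwitz's theorem, for small $\gamma$ the function $\phi$ has at most $2k$ zeros per period, counted with multiplicity.

Suppose $a$ of the repeated values on the circle are simple zeros of $\phi$, and $b$ are multiple zeros. Then $\phi$ changes sign downwards at least $a$ times. Each such change occurs either at a zero not yet counted or at a zero of order at least three. Hence $2a+2b\le2k$.

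Finally, as $t$ increases from $0$ to $\infty$, at least $q+1$ zeros of $h+t$ leave the disc. So $\phi$ has at least $q+1$ zeros, with multiplicity, at which $h<0$. At most $2k-1-q$ zeros remain. □

## 3 The nilpotent cone

We give the space $\mathbf M^n$ of complex $n\times n$ matrices the inner product $\langle X,Y\rangle=\operatorname{tr}XY^*$, with norm $|X|$, and write $\|\cdot\|$ for operator norms. Let $\mathbf C[X]$ be the algebra of polynomials in $X$. Let $Q_X$ be the orthogonal projection onto $\mathbf C[X^*]$, and let $P_X=1-Q_X$.

We denote by $\kappa(X)$ the $(n+1)$st smallest singular value of the map $\xi\mapsto[\xi,X]$. The function $\kappa$ is 2-Lipschitz. It is positive exactly when $X$ is *nonderogatory*, meaning that each eigenvalue has a single Jordan block. The kernel of the map is then $\mathbf C[X]$.

The cone $\mathcal N$ of nilpotent matrices has dimension $D=n^2-n$ and degree $N$. Almost all its points $X$ are nonderogatory, and at these $P_X$ projects onto the tangent space $[\mathbf M^n,X]$; see [15]. The strictly triangular part of a Schur form of any matrix $X$ is annihilated by $Q_X$, so
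$$\operatorname{dist}(X,\mathcal N)\le\sqrt n\,\rho(X),\qquad|Q_XX|\le\sqrt n\,\rho(X).\tag{3.1}$$

We use three classical facts about sets $V$ of pure complex dimension $l$ [8].

- If $V$ is algebraic, its volume in a ball of radius $r$ is at most $(\deg V)\pi^lr^{2l}/l!$. Equality holds for a cone and a ball about its vertex.
- If $V$ is an analytic subset of a ball of radius $r$ and contains the centre, its volume is at least $\pi^lr^{2l}/l!$ (Lelong's inequality).
- Stokes's theorem holds on an analytic set $V$, with no contribution from the singular points.

By the first fact, $\nu=N^{-1}\pi^{-D}e^{-|X|^2}\,d\mathrm{vol}$ is a probability measure on $\mathcal N$, and
$$\mathbb E_\nu\,e^{2\operatorname{Re}\langle X,Y\rangle}\le e^{|Y|^2}\qquad(Y\in\mathbf M^n).\tag{3.2}$$
Suppose $W\in\mathcal N$ has density proportional to $e^{-|W-Z|^2}$. Let $Y:\mathbf M^n\to\mathbf M^n$ be smooth, with $Y$ and its derivative of polynomial growth, and let $\partial Y$ be the complex-linear part of the derivative. Since $P_WW=W$, the third fact gives
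$$\mathbb E\operatorname{tr}(P_W\,\partial Y(W))=\mathbb E\,\langle Y(W),\,W-P_WZ\rangle.\tag{3.3}$$

Our first lemma is a quantitative substitute for the normal form of Arnold [1] used in [6].

**Lemma 3.4 (Isospectral pairs)** *If $X$ is nonderogatory and $X+E$ has the same characteristic polynomial, then $|Q_XE|\le2|E|^2/\kappa(X)$.*

**Proof** We may assume $|E|\le\kappa(X)/2$. The solutions $g$ of $(X+E)g=gX$ form a space of dimension $n$, because the image of a cyclic vector of $X$ can be prescribed freely and determines $g$. Write a solution as $g=a+h$, with $a\in\mathbf C[X]$ and $h\perp\mathbf C[X]$. Then $\kappa(X)|h|\le|Eg|$, so $|h|\le2|E||a|/\kappa(X)$. Thus $g\mapsto a$ is injective, and every $a\in\mathbf C[X]$ occurs. Since $\operatorname{tr}Eg=0$, we get $|\operatorname{tr}Ea|\le|E||h|\le2|E|^2|a|/\kappa(X)$. □

**Theorem 3.5 (Conditioning)** *For all $t>0$ we have $\nu(\kappa<t)\le3n^2\sqrt t$.*

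**Proof** Let $X\in\mathcal N$ be nonderogatory, and choose an orthonormal basis making it strictly upper triangular. Write $\xi_-$ for the strictly lower triangular part of a matrix $\xi$.

For $1\le j<n$, the exterior power $F_j(X)=\wedge^j(X^{n-j})$ has rank one, with range spanned by $e_1\wedge\dots\wedge e_j$. Along the curve $e^{s\xi}Xe^{-s\xi}$, this line moves with squared Fubini–Study speed $\sum_{a>j\ge b}|\xi_{ab}|^2$. That is at most $\partial_E\bar\partial_E\log|F_j|^2$, where $E=[\xi,X]$. Define
$$S(X)^2=\sum_j\sum_E\partial_E\bar\partial_E\log|F_j|^2,$$
with $E$ running over an orthonormal basis of the tangent space. Then $|\xi_-|\le S\,|[\xi,X]|$ for every $\xi$.

The map $F_j$ is homogeneous of degree $j(n-j)$. Apply (3.3) with $Z=0$ and $Y=\bar\partial\log(|F_j|^2+\epsilon)$. By Euler's identity the right side is at most $j(n-j)$. Fatou's lemma, as $\epsilon\to0$, gives $\mathbb E_\nu S^2\le n^3$.

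Now consider the bilinear form
$$\omega(\xi,\zeta)=\operatorname{tr}X[\xi,\zeta]=\operatorname{tr}\xi[\zeta,X]=-\operatorname{tr}\zeta[\xi,X].$$
It vanishes on pairs of upper triangular matrices, so
$$\omega(\xi,\zeta)=\omega(\xi_-,\zeta)+\omega(\xi,\zeta_-)-\omega(\xi_-,\zeta_-).$$
If $\xi\perp\mathbf C[X]$, then $\xi^*=[\zeta,X]$ for some $\zeta$. Hence
$$|\xi|^2=\omega(\xi,\zeta)\le(2S+2|X|S^2)\,|[\xi,X]|\,|\xi|,$$
and so $1/\kappa\le2S+2|X|S^2$. Since $\mathbb E_\nu|X|^2=D$, the Cauchy–Schwarz inequality gives $\mathbb E_\nu\kappa^{-1/2}\le3n^2$. Markov's inequality completes the proof. □

**Lemma 3.6 (Commutators)** *If $(B_a)$ and $(C_b)$ are orthonormal systems of $n$ matrices each, then $\sum_{a,b}|[B_a,C_b]|^2\le(1.1n+10^4)^2$.*

**Proof** Put $U=\sum B_aB_a^*$ and $V=\sum B_a^*B_a$, and define $U',V'$ from $(C_b)$ in the same way. By the triangle and Cauchy–Schwarz inequalities, the sum is at most
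$$\big(\sqrt{\operatorname{tr}VU'}+\sqrt{\operatorname{tr}UV'}\big)^2\le(|U|+|V|)(|U'|+|V'|).$$
The number $|U|+|V|$ is the trace, on the span of the $B_a$, of the operator $B\mapsto UB/|U|+BV/|V|$. This operator has eigenvalues $\alpha_i+\beta_j$, where $\alpha$ and $\beta$ are nonnegative unit vectors. An eigenvalue exceeds $1.1$ only if both its terms exceed $0.1$, which happens at most $10^4$ times. So $|U|+|V|\le1.1n+10^4$, and likewise for $U',V'$. □

For $0\le t<1$, let $X,W$ be independent with law $\nu$, and put
$$\theta(t)=(1-t^2)^D\,\mathbb E\,e^{2t\operatorname{Re}\langle X,W\rangle}.$$
Let $\mathbb E_t$ denote expectation after reweighting by $e^{2t\operatorname{Re}\langle X,W\rangle}$, and put $q(t)=\mathbb E_t|Q_WX|^2=\mathbb E_t|Q_XW|^2$. If $\mathcal N$ were a linear space, $\theta$ would be identically $1$.

**Theorem 3.7 (Decorrelation)** *We have*
$$\theta'(t)=-\frac{2t\,q(t)}{1-t^2}\,\theta(t).\tag{3.8}$$
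*There is an absolute constant $c>0$ such that $\theta(t)\le e^{-cnt^2}$ for large $n$ and $0\le t\le1/2$.*

**Proof** Conditionally on $X$, identity (3.3) applies with $Z=tX$. The fields $Y=X$ and $Y=W$ give
$$\mathbb E_t\langle X,W\rangle=t(\mathbb E_t|X|^2-q),\qquad D=\mathbb E_t|W|^2-t\,\mathbb E_t\langle W,X\rangle.$$
By symmetry, $\mathbb E_t\langle X,W\rangle=t(D-q)/(1-t^2)$, which gives (3.8). It remains to show $q\ge cn$ for $t\le1/2$.

Since $Q_XX=0$, the field $Y=Q_XW$ gives
$$\mathbb E_t\operatorname{tr}(P_WQ_X)=q+t\,\mathbb E_t\langle Q_XW,Q_WX\rangle\in[q/2,\,3q/2].\tag{3.9}$$
In particular $q\le2n$, so $\theta\ge(3/4)^{2n}$. By (3.2), the reweighted law of $W$ is at most $1/\theta$ times the law of $X/\sqrt{1-t^2}$ under $\nu$. By (3.2) and a net of unit rank-one matrices, $\nu(\|X\|\ge s)\le C^ne^{-s^2/4}$. Hence $\mathbb E_t(\|W\|^2-C'n)_+\le1$ for an absolute constant $C'$.

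Let $(B_a)$ be an orthonormal basis of $\mathbf C[X]$. Define a positive semidefinite operator $S$ on $\mathbf M^n$ by $\langle SY,Y\rangle=\sum_a|[B_a,Y]|^2$. Then $SX=0$, $\|S\|\le4n$, and $\operatorname{tr}S=2n^2-2n$. Lemma 3.6 bounds $\operatorname{tr}(Q_WS)$, and shows $\operatorname{tr}(P_WS)\ge n^2/2$ for large $n$. The field $Y=SW$ now gives
$$n^2/2\le\mathbb E_t\langle SW,\,W+tQ_WX\rangle\le2\,\mathbb E_t\langle SW,W\rangle+nq.$$
On the other hand,
$$\langle SW,W\rangle\le4\|W\|^2\sum_a\operatorname{dist}(B_a,\mathbf C[W])^2=4\|W\|^2\operatorname{tr}(P_WQ_X).$$
Using (3.9), we obtain $n^2/2\le(12C'+1)nq+8n$. □

## 4 Roots and sheets

For a matrix $X$ we write $p_j(X)=\frac1n\operatorname{tr}X^j$. Let $\Pi_r=\{y\in\mathbf C^n:|y_j|<r^j\text{ for all }j\}$. If $p(X)\in\Pi_r$, Newton's identities bound the $j$th coefficient of the characteristic polynomial by $(nr)^j$, so $\rho(X)\le2nr$.

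Let $A:\mathbf C^{n+1}\to\mathbf M^n$ be a standard Gaussian linear map. Put $H=\{x:x_0=1\}$, $H_0=\{x:x_0=0\}$ and $\hat x=x/|x|$. Note that
$$\operatorname{dist}(h,\mathbf Cx)\ge|h|/|x|\qquad(h\in H_0,\ x\in H).\tag{4.1}$$
A *root* is a point $x\in H$ with $Ax$ nilpotent. Almost surely there are $N$ roots.

Fix a constant $a\ge7$, and put $K=n^a$ and $\eta=K^{-11}$. W.h.p. $\|A\|\le K$. We call $x\in H$ *regular* if
$$|x|\le K,\qquad\kappa(Ax)\ge1/K,\qquad|Q_{Ax}Ah|\ge|h|/K\quad(h\in H_0).$$
By (3.1) and (4.1), a point with $\rho(Ax)$ negligible is regular provided $G=A\hat x$ satisfies
$$|x|\le K^{1/4},\qquad\kappa(G)\ge1/K,\qquad\sigma_{\min}(Q_GA|_{x^\perp})\ge K^{-1/2}.\tag{4.2}$$

**Lemma 4.3 (Sheets)** *Suppose $\|A\|\le K$, the point $x$ is regular, and $p(Ax)\in\Pi_\eta$. Then $p\circ A$ is injective on the closed ball of radius $K^{-5}$ about $x$ in $H$, and $Ax'$ is nonderogatory for all $x'$ in this ball. The component of $\{x'\in H:p(Ax')\in\Pi_\eta\}$ containing $x$ lies within $K^{-7}$ of $x$, and $p\circ A$ maps it biholomorphically onto $\Pi_\eta$.*

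**Proof** Let $|X-Ax|\le K^{-4}$. Then $\kappa(X)\ge1/(2K)$. A unit element of $\mathbf C[X]$ has commutator of norm at most $2K^{-4}$ with $Ax$, so $\|Q_X-Q_{Ax}\|\le2K^{-3}$. Hence $|Q_XAh|\ge|h|/(2K)$ on $H_0$.

Suppose $X+Ah+E$ has the same characteristic polynomial as $X$, where $h\in H_0$, $|h|\le2K^{-5}$ and $|E|\le2K^{-9}$. Lemma 3.4 gives
$$|h|/(2K)-|E|\le8K^3|h|^2+8K|E|^2,$$
so $|h|\le8K|E|$. The case $E=0$ proves injectivity.

If $x'$ is in the ball and $p(Ax')\in\Pi_\eta$, then by (3.1) both $Ax$ and $Ax'$ are within $K^{-9}$ of nilpotent matrices. Applying the estimate to these matrices gives $|x'-x|\le16K^{-8}$. So the set of such $x'$ is open and stays away from the boundary of the ball. It is mapped properly and injectively into the connected set $\Pi_\eta$, and hence biholomorphically onto it. □

We call such a component a *sheet*. We number the sheets and write $\chi_i:\Pi_\eta\to H$ for the inverse maps. The roots $x_i=\chi_i(0)$ have norm at most $2K$ and are at least $K^{-5}/2$ apart.

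Put $s=e^{-n}$, $\mathcal U=\{u:|u|\le s\}$ and $\mathcal V=\{v:|v_j|<s^j\text{ for }k<j\le n\}$. On $\mathcal U\times\mathcal V$, Cauchy's estimates and the Schwarz lemma give
$$|\partial\chi_i/\partial y_j|\le2\eta^{-j},\qquad\chi_i-x_i\ \text{ and }\ \partial_u\chi_i-\partial_u\chi_i(0)\ \text{ are negligible}.\tag{4.4}$$
Also $\sigma_{\min}(\partial_u\chi_i)\ge1/\mathrm{poly}$, because the derivative of $(p_1,\dots,p_k)\circ A$ is a left inverse of $\partial_u\chi_i$.

We use the Kac–Rice formula [2], which here is a case of the coarea formula. Let $Y$ be a holomorphic Gaussian field on a domain in $\mathbf C^l$, such that $Y(x)$ has a density $f_x$. Let $V$ be an analytic set of codimension $l$, with normal projection $Q_y$ at $y$. The expected sum of a weight $\Phi\ge0$ over the transversal solutions of $Y(x)\in V$ is
$$\int\!\!\int_Vf_x(y)\,\mathbb E\big[\Phi\,|\det Q_yY'(x)|^2\;\big|\;Y(x)=y\big]\,d\mathrm{vol}(y)\,dx.$$
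We also recall that an $l\times l$ standard Gaussian matrix satisfies $\mathbb E|\det|^2=l!$, $\mathbb E|\det|^4=l!\,(l+1)!$ and $\mathbb P(\sigma_{\min}<t)\le lt^2$.

Call two distinct roots *correlated* if $|\langle\hat x,\hat x'\rangle|\ge n^{-1/4}$.

**Proposition 4.5 (Roots)** *W.h.p. there are at least $N/2$ sheets and at most $N^2e^{-c\sqrt n}$ correlated pairs of roots, for an absolute constant $c>0$.*

**Proof** The Kac–Rice formula on projective space gives
$$\mathbb E\sum_{\text{roots }x}\Phi(\mathbf Cx,A)=N\,\mathbb E'[\mathcal D\,\Phi(\mathbf C\xi,A)],\qquad\mathcal D=|\det Q_XA|_{\xi^\perp}|^2/n!.$$
Under $\mathbb E'$, the unit vector $\xi$ is uniform, $X=A\xi$ has law $\nu$, and $A|_{\xi^\perp}$ is an independent standard Gaussian map. If $0\le\Phi\le1$, the right side is at most $N\sqrt{(n+1)\,\mathbb E'\Phi}$.

First let $\Phi$ indicate the failure of (4.2). By Theorem 3.5, $\mathbb E'\Phi=O(n^2K^{-1/2})$. So the expected number of irregular roots is $o(N)$, and Lemma 4.3 gives the first claim.

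Next let $\Phi$ be the number of roots correlated with $\xi$, divided by $N$. The other roots correspond to nonzero $z\in\xi^\perp$ with $X+Az\in\mathcal N$. Put $\tau=1/|z|$ and $W=\tau X+A\hat z$. At a root, $Q_WA\hat z=-\tau Q_WX$, while $A$ remains standard Gaussian on the other $n-1$ directions. So, given $X$, the Kac–Rice intensity at $z$ is
$$N\pi^{-n}(n-1)!\,\tau^{2n+2}\int|Q_WX|^2\,e^{2\tau\operatorname{Re}\langle X,W\rangle-\tau^2|X|^2}\,d\nu(W).$$
The overlap of this root with $\xi$ is $t=\tau/\sqrt{1+\tau^2}$. Rescaling $X$ shows that the $\nu$-average of the integral is $(1-t^2)\theta(t)q(t)$. By polar integration and (3.8), the expected number of other roots with overlap in $dt$ is
$$2N\tau(1-t^2)\theta q\,d\tau=-N\theta'(t)\,dt.$$
Hence $\mathbb E'\Phi\le\theta(n^{-1/4})$. Theorem 3.7 and Markov's inequality finish the proof. □

## 5 Random slices

Let $\Gamma$ be a standard Gaussian $k\times(n+1)$ matrix, independent of $A$. Put $\mathcal F=H\cap\ker\Gamma$ and $\mathcal F_0=H_0\cap\ker\Gamma$. Let $\beta=1/\operatorname{dist}(0,\mathcal F)$, the length of the projection of the zeroth coordinate vector onto $\ker\Gamma$. W.h.p. $1/2\le\beta\le1$.

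There is an orthonormal basis $b_0,\dots,b_m$ of $\ker\Gamma$ with $\beta\mathcal F=b_0+\operatorname{span}(b_1,\dots,b_m)$. Taking $A_j=Ab_j$ realizes the family (1.1) as $\beta A\mathcal F$. Almost surely $A\mathcal F_0$ meets $\mathcal N$ only at $0$. So $p\circ A$ is proper on $\mathcal F$, and $\rho\circ A$ attains its minimum there.

We must rule out optimal points that lie on no sheet. For $I\subset\{1,\dots,n\}$ put
$$\Omega_I=\bigwedge_{j\in I}dp_j,\qquad J_I=|\Omega_I|^2,\qquad\omega(I)=2\sum_{j\notin I}j.$$
Among sets of size $m$, the least value of $\omega$ is $k(k+1)$, attained only at $I_0=\{k+1,\dots,n\}$. For a standard Gaussian matrix $G$, define the density $f_I$ by
$$\mathbb E[J_I(G)\,\phi(p(G))]=N\pi^{-n}\int f_I\,\phi.$$
Define $f^K$ in the same way as $f_{I_0}$, with the extra factor $\mathbf 1\{\kappa(G)<1/K\}$ on the left.

**Lemma 5.1 (Densities)** *If $|I|=m$, then $f_I\le3(4n^2)^{\omega(I)}$ on $\Pi_{1/(4n^2)}$. On $\Pi_s$ we have $f^K=O(n^{2k+1}K^{-1/4})$.*

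**Proof** The Schur form of $G$ may be taken to be $\Lambda+T$. Here $T$ is strictly upper triangular and standard Gaussian, and the independent diagonal matrix $\Lambda$ has density proportional to $e^{-|\Lambda|^2}\prod_{i<j}|\lambda_i-\lambda_j|^2$ [12]. The product is proportional to the Jacobian of $\Lambda\mapsto p(\Lambda)$. So
$$f_I(y)=c_ne^{-|\Lambda|^2}\,\mathbb E\,J_I(\Lambda+T),\qquad p(\Lambda)=y,$$
where we average over $T$ and over the orderings of $\Lambda$. The same formula, with the indicator, holds for $f^K$. The function $e^{|\Lambda|^2}f_I$ is continuous. It is plurisubharmonic in $y$ where the eigenvalues are distinct, and hence everywhere.

The fibres of $(p_j)_{j\in I}$ have degree at most $N$. By the coarea formula and the volume bound in Section 3, the integral of $f_I$ over the $k$ variables $y_j$ with $j\notin I$ is at most $\pi^k$. Apply the sub-mean value inequality in these variables, with radii $(4n^2)^{-j}$. Since $|\Lambda|\le1$ on $\Pi_{1/(2n^2)}$, the first claim follows.

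Write $J=J_{\{1,\dots,n\}}$. Letting $y\to0$ in the coarea formula for $p$ shows that
$$c_n\,\mathbb E[J(T)\phi(T)]=\mathbb E_\nu\phi$$
for continuous, unitarily invariant $\phi$ with compact support among the nonderogatory matrices. It then holds for all invariant $\phi\ge0$.

By the first claim, the $L^2$-valued holomorphic map $\zeta\mapsto\sqrt{c_n}\,\Omega_{I_0}(\zeta\Lambda+T)$ is polynomially bounded while $\|\zeta\Lambda\|<1/(4n^2)$. For $y\in\Pi_s$, the Schwarz lemma shows that its values at $0$ and $1$ differ negligibly. Therefore
$$f^K(y)\le2\,\mathbb E_\nu[w\,\mathbf 1\{\kappa<2/K\}]+\text{negligible},\qquad w=J_{I_0}/J.$$
By Theorem 3.5, it suffices to prove $\mathbb E_\nu w^2=O(n^{4k})$.

Choose $l=2k^2$ disjoint runs of $k$ consecutive superdiagonal entries of $T$. Let $\mu$ be the largest number in $[0,1]$ such that all entries of some run have modulus at least $\mu$. For $j\le k$, some entry on the $(j-1)$st superdiagonal of $T^{j-1}$ has modulus at least $\mu^{j-1}$, and all higher powers of $T$ vanish there. So $dp_j$ is at distance at least $\mu^{j-1}/n$ from the span of the later differentials. This gives $w\le n^{2k}\mu^{-k^2}$.

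Every entire vector-valued function $F$ on $\mathbf C^l$ satisfies $|F(z)|^2e^{-|z|^2}\le\pi^{-l}\int|F|^2e^{-|\cdot|^2}$. So after reweighting by $J(T)$, any $l$ entries of $T$ have joint density at most $\pi^{-l}$. Thus $\mu<t$ has probability at most $k^lt^{2l}$, and the bound on $\mathbb E_\nu w^2$ follows. □

**Proposition 5.2 (Localization)** *For each constant $C_0$ there is $a\ge7$ such that w.h.p. the following holds. Every $x\in\mathcal F$ with $\rho(Ax)\le r:=n^{C_0}N^{-1/(k(k+1))}$ lies on a sheet $i$ with $\sigma_{\min}(\Gamma\partial_u\chi_i(0))\ge1/\mathrm{poly}$.*

**Proof** Condition on $\Gamma$. We may assume $\beta\ge1/2$ and that the $k$ singular values of $\Gamma|_{H_0}$ are at least $1$. Put $\tau=n^2r$, let $\Psi(x)=\delta_{1/\tau}p(Ax)$, and let $\mathcal O=\{x\in\mathcal F:|\Psi(x)|<1\}$.

With $G=A\hat x$, let $Q^I_G$ project onto the span of the matrices $(G^{j-1})^*$, $j\in I$. Call $x\in\mathcal O$ *good* if (4.2) holds and also $\sigma_{\min}(Q_G^{I_0}A|_{\ker\Gamma\cap x^\perp})\ge K^{-1/2}$. Call it *bad* otherwise. Define
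$$Z=\sum_{|I|=m}\int_{\text{bad }x}|\det\Psi_I'(x)|^2\,dx.$$

Suppose a component of $\mathcal O$ contains a point with $\rho(Ax)\le r$. The map $\Psi$ is proper from this component to the unit ball. Its image is therefore an $m$-dimensional analytic set, and it passes within $1/n$ of the origin. If the whole component is bad, Lelong's inequality and the Cauchy–Binet formula give $Z\ge e^{-2}\pi^m/m!$. We show that this is unlikely.

Fix $x\in\mathcal F$ and condition on $G$, assuming $x\in\mathcal O$. The map $A|_{x^\perp}$ is still standard Gaussian. The space $\mathcal F_0$ has an orthonormal basis in which $m-1$ vectors are orthogonal to $x$, and the last has a component of length $1/(\beta|x|)$ orthogonal to $x$. Since $|Q^I_GAx|\le1$ by (3.1),
$$|\det Q^I_GA|_{\mathcal F_0}|^2=\frac{m!}{\beta^2|x|^2}\,\mathcal D,\qquad\mathbb E[\mathcal D^2\mid G]\le4n.$$
Each of the two singular value conditions for goodness fails with conditional probability at most $n/K$.

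By homogeneity,
$$|\det\Psi_I'|^2=\pi^m\varphi(x)\,\mathcal D\,J_I(G)\prod_{j\in I}(|x|/\tau)^{2j},\qquad\varphi(x)=\frac{m!}{\pi^m\beta^2|x|^{2m+2}}.$$
Here $\varphi$ is a probability density on $\mathcal F$, and it gives mass at most $4nK^{-1/2}$ to $\{|x|>K^{1/4}\}$. The condition $x\in\mathcal O$ confines $p(G)$ to an ellipsoid in $\Pi_s$ of volume $(\pi^n/n!)\prod_{j=1}^n(\tau/|x|)^{2j}$. Using $|x|\ge1$, the Cauchy–Schwarz inequality and Lemma 5.1, we get
$$\frac{m!}{\pi^m}\,\mathbb EZ\le n^CN\Big(\tau^{k(k+1)}K^{-1/4}+\sum_{I\ne I_0}(4n^2\tau)^{\omega(I)}\Big),$$
where $C$ depends only on $k$. The sum has at most $n^k$ terms, each with $\omega(I)\ge k(k+1)+2$, so its contribution is negligible. The contribution of the first term tends to zero if $a$ is large enough.

So w.h.p. each component under consideration contains a good point $x$. By Lemma 4.3 the component lies in a sheet, say $x=\chi_i(y)$ with $y\in\mathcal U\times\mathcal V$. As in (4.2), goodness gives $|Q_G^{I_0}Ah'|\ge|h'|/K$ for $h'\in\mathcal F_0$.

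Let $h$ be in the range of $\partial_u\chi_i(y)$, so that $Q_G^{I_0}Ah=0$. Its projection $h'$ onto $\mathcal F_0$ satisfies $|h-h'|\le|\Gamma h|$ and $|h'|\le K^2|h-h'|$. Hence $|\Gamma h|\ge|h|/(2K^2)$. The lower bound on $\sigma_{\min}(\partial_u\chi_i)$ and (4.4) finish the proof. □

## 6 The Poisson limit

Fix $a\ge7$. Choose a constant $b$ large in terms of $a$ and $k$, and then $\epsilon=n^{-b'}$ with $b'$ large in terms of $a$, $b$ and $k$. Write
$$\Gamma=\Gamma_0+\epsilon\Gamma_1,$$
with $\Gamma_0,\Gamma_1$ independent and standard Gaussian. This rescales $\Gamma$ slightly and does not affect the law of $\mathcal F$.

Put $M_i=\Gamma_0\partial_u\chi_i(0)$. We *retain* sheet $i$ if
$$|\Gamma_0\hat x_i|\le\epsilon\log n,\qquad\sigma_{\min}(M_i)\ge n^{-b}.$$
We work on the event $\mathcal E=\{\|\Gamma_0\|<n,\ \|\Gamma_1\|<n\}$, which holds w.h.p. By (4.4), uniformly over retained sheets,
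$$M_i^{-1}\,\Gamma\,\partial_u\chi_i=I+o(1)\quad\text{on }\mathcal U\times\mathcal V.\tag{6.1}$$
So $\Gamma\chi_i(u,0)=0$ has at most one solution in $\mathcal U$. We call it $u_i$ when it exists.

**Theorem 6.2 (Poisson limit)** *There is a scale $r_*$, depending on $A$ and $\Gamma_0$, such that w.h.p.*
$$1/\mathrm{poly}\le r_*N^{1/(k(k+1))}\le\mathrm{poly},$$
*and the points $\delta_{1/r_*}u_i$ of the retained sheets converge in law to a Poisson process of unit intensity on $\mathbf C^k$.*

**Proof** Condition on a map $A$ with $\|A\|\le K$ that satisfies Proposition 4.5. For retained sheets put
$$\ell_i=\frac{|\det M_i|^2}{(\pi\epsilon^2|x_i|^2)^k}\,e^{-|\Gamma_0\hat x_i|^2/\epsilon^2},\qquad L=\sum_i\ell_i,\qquad r_*=L^{-1/(k(k+1))}.$$
On $\mathcal E$ we have $\ell_i\le\mathrm{poly}$.

The events $|\Gamma_0\hat x_i|\le\epsilon$ have a common probability of order $\epsilon^{2k}$. For a pair that is not correlated, the joint probability is $1+o(1)$ times the product. The remaining pairs form a negligible fraction. By Chebyshev's inequality, w.h.p. at least half the expected number of these events occur.

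Given $\Gamma_0x_i$, the rows of $M_i$ are independent Gaussian vectors with covariance at least $1/\mathrm{poly}$, by (4.1). So for large $b$ the conditional probability that $\sigma_{\min}(M_i)<n^{-b}$ is $o(1)$. By Markov's inequality, w.h.p. $L\ge N/\mathrm{poly}$. This proves the bounds on $r_*$, and we now condition on such a $\Gamma_0$, with $\|\Gamma_0\|<n$.

Let $B\subset\mathbf C^k$ be a finite union of bounded boxes, and put $B_*=\delta_{r_*}B$, so that $\operatorname{vol}B_*=\operatorname{vol}B/L$. Fix $l\ge1$. For distinct retained sheets $i_1,\dots,i_l$, consider the probability that $\mathcal E$ holds and all the points $u_{i_j}$ lie in $B_*$. If the Gram matrix of the $\hat x_{i_j}$ is at least $1/\mathrm{poly}$, the Kac–Rice formula expresses this probability as
$$\int_{B_*^l}f_{\mathbf u}(0)\;\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_j|\det\Gamma\partial_u\chi_{i_j}(u^j,0)|^2\;\Big|\;Y(\mathbf u)=0\Big]\,d\mathbf u.\tag{6.3}$$
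Here $\mathbf u=(u^1,\dots,u^l)$, and $f_{\mathbf u}$ is the density of $Y(\mathbf u)=(\Gamma\chi_{i_j}(u^j,0))_{j\le l}$.

Suppose first that no pair in the tuple is correlated. After its components are divided by $\epsilon|x_{i_j}|$, the vector $Y(\mathbf u)$ has mean $O(\log n)$ and covariance $I+O(n^{-1/4})$. So its density at $0$ factorizes, up to a factor $1+o(1)$. The conditioning fixes $\Gamma_1$ on an $l$-dimensional subspace, where it has norm $O(\log n)$, so $\mathcal E$ still has probability $1-o(1)$. By (4.4) and (6.1), the expression (6.3) equals
$$(1+o(1))\prod_j\frac{\ell_{i_j}\operatorname{vol}B}{L},$$
uniformly. Tuples with a correlated pair or a repeated index carry a negligible part of $L^l$. So the tuples with no correlated pair contribute $(\operatorname{vol}B)^l+o(1)$ in total.

Now suppose the tuple has a correlated pair, and reorder it so that this pair comes first. Go through the indices in order, keeping an index if its vector $\hat x_i$ is at distance at least $K^{-8}$ from the span of those already kept. By (4.1), $\operatorname{dist}(\hat x_i,\mathbf Cx_j)\ge K^{-7}/8$ for distinct sheets. So the first two indices are kept. By the same separation and a covering argument, the kept indices leave only $\mathrm{poly}$ choices for the discarded ones.

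If $l'$ indices are kept, (6.3) applied to them bounds the probability by $\mathrm{poly}\cdot N^{-l'}$. There are at most $N^{l'}e^{-c\sqrt n}$ choices for these indices. So the tuples with a correlated pair contribute negligibly.

The factorial moments of the number of points in $B$ therefore converge to $(\operatorname{vol}B)^l$. Hence its mean converges to $\operatorname{vol}B$, and the probability that it is zero converges to $e^{-\operatorname{vol}B}$. By Kallenberg's criterion [14], these two limits, for all such $B$, imply the result. □

We can now connect the matrix problem with Section 2.

**Lemma 6.4 (Reduction)** *Suppose $\mathcal E$ holds, sheet $i$ is retained, and $\Gamma\chi_i(u,v)=0$ for some $|u|\le s/2$ and $v\in\mathcal V$. Then $u_i$ exists. Let $0<r\le s^2$ and $\max_l|z_l|<4$. Then $rz$ is the spectrum of $Ax$ for some $x\in\mathcal F$ on this sheet if and only if (2.1) holds, with $c=\delta_{1/r}u_i$ and a holomorphic function $e$ depending on $i$ and $r$. This function is negligible, and $|\partial e/\partial v_j|\le\gamma^j$ with $\gamma$ negligible.*

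**Proof** By (4.4), varying $v$ in $\mathcal V$ changes $M_i^{-1}\Gamma\chi_i$ by $o(s)$. By (6.1) and the contraction principle, the zeros of $\Gamma\chi_i$ in $\mathcal U\times\mathcal V$ form a holomorphic graph $u=\psi(v)$ over $\mathcal V$. It satisfies $\psi(0)=u_i$ and $|\partial\psi/\partial v_j|\le n^{Cj}$. Put $e(v)=\delta_{1/r}(\psi(\delta_rv)-u_i)$. Then $e(0)=0$, and for $j>k$,
$$|\partial e/\partial v_j|\le n^{Cj}r^{j-k}\le\big(n^Cr^{1/(k+1)}\big)^j.$$
Since $|v_j(z)|<4^j$, the function $e$ is negligible. □

## 7 The optimal matrix

**Theorem 7.1 (Typical Jordan form)** *Fix $k\ge1$, and let $A_0,\dots,A_{n-k}$ be independent standard complex Gaussian $n\times n$ matrices. Let $X_n$ be any measurably chosen matrix of least spectral radius $\rho_n$ in the family (1.1). With probability tending to one as $n\to\infty$:*

(i) *each eigenvalue of $X_n$ has a single Jordan block;*

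(ii) *$X_n$ has exactly $k$ multiple eigenvalues $\lambda_1,\dots,\lambda_k$ of modulus $\rho_n$, and their multiplicities satisfy $n_1+\dots+n_k\ge n-k+1$;*

(iii) *$n^{-C}\le\rho_n\,(n!)^{1/(k(k+1))}\le n^C$, where $C$ depends only on $k$.*

*Listed in uniformly random order, the pairs $(n_i/n,\lambda_i/\rho_n)$ converge jointly in law to the distribution (1.2). In particular, if $k=1$, then with probability tending to one $X_n$ is similar to a single Jordan block.*

**Proof** Write $X_n=\beta Ax^*$ with $x^*\in\mathcal F$, and put $\rho^*=\rho(Ax^*)$. We first bound $\rho^*$ from above, for any $a\ge7$. Let $R_{\min}$ be the least value of $R(u_i)$ over retained sheets. By Theorem 6.2, $R_{\min}/r_*$ converges in law to a finite positive random variable. For fixed $t<1$, apply Lemma 6.4 with $r=R_{\min}/t$, and Lemma 2.3 with the compact set $\delta_tM$. They give a point of $\mathcal F$ with spectral radius at most $r$. Since $t$ is arbitrary, w.h.p.
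$$\rho^*\le(1+o(1))\,R_{\min}.\tag{7.2}$$
Taking $a=7$, we obtain a constant $C_0$ such that w.h.p. $\rho^*\le n^{C_0}N^{-1/(k(k+1))}$.

From now on we use the exponent $a$ that Proposition 5.2 supplies for this $C_0$. W.h.p. $x^*$ lies on a sheet $i$, which proves (i) by Lemma 4.3.

We claim that this sheet is w.h.p. retained. Proposition 5.2 gives $\sigma_{\min}(M_i)\ge n^{-b}$, once $b$ and $b'$ are large. For the other condition, write $\Gamma_1=\epsilon(1+\epsilon^2)^{-1}\Gamma+\Gamma'$. The Gaussian matrix $\Gamma'$ has entries of variance at most $1$ and is independent of $(A,\Gamma)$, and hence of $x^*$. Since $\Gamma x^*=0$, w.h.p.
$$|\Gamma_0\hat x^*|=\epsilon|\Gamma'\hat x^*|\le\tfrac12\epsilon\log n.$$
By (4.4), $x^*-x_i$ is negligible, and the claim follows.

Let $z$ list the eigenvalues of $X_n/\rho_n$. By Lemma 6.4 with $r=\rho^*$,
$$u(z)=\delta_{1/\rho^*}u_i+o(1).$$
As $u(z)\in M$, this gives $R(u_i)\le(1+o(1))\rho^*$. Combined with (7.2), it shows that $\rho^*$, $R(u_i)$ and $R_{\min}$ agree up to factors $1+o(1)$. This proves (iii).

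In the limiting Poisson process the two smallest values of $R$ are almost surely distinct, so w.h.p. $u_i$ is the point attaining $R_{\min}$. Lebesgue measure is a product measure in the coordinates $(R(u),\delta_{1/R(u)}u)$. Hence $u(z)$ converges in law to $\delta_{1/R(u)}u$, with $u$ uniform in $M$. By compactness and Lemma 2.2, the empirical measure of $z$ converges in law to a measure with exactly $k$ atoms, distributed according to (1.2).

Finally, optimality of $x^*$ and Lemma 6.4 allow us to apply Lemma 2.4. At most $k$ values on the circle are repeated in $z$, and they account for all but at most $2k-1$ entries. Since the limit measure has $k$ atoms, w.h.p. there are exactly $k$ such values, and their positions and relative multiplicities converge in law to those of the atoms. The second bound of Lemma 2.4 then leaves at most $k-1$ other entries. This proves (ii) and the limit law. □

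The same results explain why, for these families, we posed the global problem for the spectral radius: w.h.p. the spectral abscissa is unbounded below on (1.1). To see this, apply Theorem 6.2, with $k+1$ in place of $k$, to the family $A_1+\sum_{j\ge2}x_jA_j$. Let $\Delta=\{|z+2|\le1\}$, and let $C$ be a closed ball in $\operatorname{int}M(\Delta)$. The volume of $\bigcup_{1\le t\le n}\delta_tC$ tends to infinity, so w.h.p. this set contains a point of the process. Lemmas 6.4 and 2.3 then give a member of that family with spectrum in the open left half-plane. Adding large positive multiples of it to $A_0$ drives the abscissa to $-\infty$.

## References

[1] V.I. Arnold. On matrices depending on parameters. *Russian Mathematical Surveys*, 26:29–43, 1971.

[2] J.-M. Azaïs and M. Wschebor. *Level sets and extrema of random processes and fields.* Wiley, Hoboken, 2009.

[3] M. Birke and H. Dette. A note on random orthogonal polynomials on a compact interval. arXiv:0809.4936, 2008.

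[4] V.D. Blondel, M. Gürbüzbalaban, A. Megretski, and M.L. Overton. Explicit solutions for root optimization of a polynomial family with one affine constraint. *IEEE Transactions on Automatic Control*, 57:3078–3089, 2012.

[5] C. Borgs, J. Chayes, S. Mertens, and C. Nair. Proof of the local REM conjecture for number partitioning I: constant energy scales. *Random Structures and Algorithms*, 34:217–240, 2009.

[6] J.V. Burke, A.S. Lewis, and M.L. Overton. Optimizing matrix stability. *Proceedings of the American Mathematical Society*, 129:1635–1642, 2001.

[7] J.V. Burke, A.S. Lewis, and M.L. Overton. Optimal stability and eigenvalue multiplicity. *Foundations of Computational Mathematics*, 1:205–225, 2001.

[8] E.M. Chirka. *Complex analytic sets.* Kluwer, Dordrecht, 1989.

[9] J. Eaton, S. Grundel, M. Gürbüzbalaban, and M.L. Overton. Polynomial root radius optimization with affine constraints. *Mathematical Programming*, 165:509–528, 2017.

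[10] F. Gamboa and A. Rouault. Canonical moments and random spectral measures. arXiv:0801.4400, 2008.

[11] W. Helton, J. Rosenthal, and X. Wang. Matrix extensions and eigenvalue completions, the generic case. *Transactions of the American Mathematical Society*, 349:3401–3408, 1997.

[12] J.B. Hough, M. Krishnapur, Y. Peres, and B. Virág. *Zeros of Gaussian analytic functions and determinantal point processes.* American Mathematical Society, Providence, 2009.

[13] G. Huisken. Asymptotic behavior for singularities of the mean curvature flow. *Journal of Differential Geometry*, 31:285–299, 1990.

[14] O. Kallenberg. *Random measures, theory and applications.* Springer, Cham, 2017.

[15] B. Kostant. Lie group representations on polynomial rings. *American Journal of Mathematics*, 85:327–404, 1963.

[16] V. Noferini and F. Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.
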